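# NOODL Revisited: A Short Proof of Online Dictionary and Coefficient Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider NOODL, the online dictionary learning algorithm of Rambhatla, Li and Haupt (2019), which alternates iterative hard thresholding (IHT) with a gradient step. Their main theorem states that the dictionary and the coefficients are both recovered at a geometric rate. Its proof takes nineteen lemmas and claims. We give a proof in five short lemmas, whose only non-elementary tool is the matrix Bernstein inequality. With high probability the thresholds do nothing except select the true support, so the decoder is a linear map, and a few norm bounds on this map control the whole update. The argument also lowers the batch size from $\tilde\Omega(mk^2)$ to $\Omega(mk\log^2 n)$ and sharpens the coefficient bound. The printed theorem needs two repairs: the initial error must be measured over all columns, and the IHT step sizes must be tied to the number of steps. We make these repairs and justify them with examples.

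## 1 Introduction

Many signals become sparse once they are written in a suitable redundant system of vectors. *Dictionary learning* (DL) is the task of finding that system from examples (Olshausen and Field, 1997). In the standard model we observe

$$y_{(j)}=A^*x^*_{(j)},\qquad \|x^*_{(j)}\|_0\le k,\qquad j=1,2,\dots, \tag{1}$$

and know neither the dictionary $A^*\in\mathbb R^{n\times m}$ nor the coefficients $x^*_{(j)}$.

Arora et al. (2015) showed that alternating one thresholding step with one gradient step brings a rough estimate of $A^*$ within column-wise distance $O(\sqrt{k/n})$. Rambhatla, Li and Haupt (2019), henceforth RLH, inserted several IHT steps between the two. Their main theorem says that the resulting algorithm, NOODL, has no such error floor and recovers the coefficients as well.

Their proof is long because it unrolls IHT entry by entry and carries the resulting sums through every expectation and variance. We treat IHT as a matrix recursion instead.

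### 1.1 Summary of Our Contributions

- **A short, self-contained proof.** One contraction estimate replaces the entry-wise analysis of IHT. One concentration argument covers both the gradient matrix and its columns. The decrease of the dictionary error, including normalization, is then read off from an identity, with no appeal to a theory of approximate descent.
- **Stronger conclusions.** We save a factor of $k$ in the batch size, up to logarithms. Every sample in the batch gets the correct signed support, and the error bound holds for the whole coefficient vector.
- **Explicit parameter conditions.** We specify the step sizes and thresholds that RLH leave implicit, and identify where their printed statement cannot hold literally.

### 1.2 Related Works

Agarwal et al. (2013) proved local convergence of alternating minimization for sparsity $O(n^{1/6})$. The model used here is that of Arora et al. (2015), and we keep several of their ideas, as RLH do. These are the analysis of the first thresholding step, conditioning the gradient on the support, maintaining a spectral norm bound, and truncating before applying Bernstein's inequality. That IHT becomes a linear iteration once its support stops changing goes back at least to Blumensath and Davies (2008).

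Later work treats related problems. Rambhatla et al. (2020) apply NOODL's iteration to tensors. Tolooshams and Ba (2022) analyze unrolled soft thresholding with uniformly random supports. They use an explicit formula for the iterates on the support, and an entry-wise threshold rule like that of RLH. Ruetz and Schnass (2023) analyze thresholding followed by exact least squares, with a batch size that grows with the target accuracy. Like them, we write the update in matrix form, track two norms, and rescale a column before normalizing it. Liang et al. (2022) and Christie et al. (2026) give guarantees for other algorithms, with complete and orthonormal dictionaries respectively. We know of no other proof of the NOODL theorem.

**Table 1.** Guarantees at sparsity $\sqrt n/(\mu\log n)$ and initial error $O^*(1/\log n)$. Here $\epsilon_t$ bounds the column-wise error in round $t$.

| Analysis | Batch size | Dictionary bias | Squared coefficient error |
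|---|---|---|---|
| Arora et al., neural rule | $\tilde\Omega(mk)$ | $O(\sqrt{k/n})$ | not given |
| RLH | $\tilde\Omega(mk^2)$ | none | $O(k\epsilon_t)$ per entry |
| This work | $\Omega(mk\log^2n)$ | none | $O(k\epsilon_t^2\log n)$ in total |

**Notation.** $M_i$ is column $i$ of $M$, and $M_S$ consists of the columns indexed by $S$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The map $\mathcal T_\tau$ sets entries of magnitude below $\tau$ to zero. We write $f\lesssim g$ for $f=O(g)$. The expression $f=O^*(g)$ means $f\le cg$ for a constant $c$ that is small enough in terms of the other constants. Throughout, $n$ is sufficiently large.

## 2 Algorithm

We analyze NOODL unchanged. Round $t=0,1,\dots$ starts from $A=A^{(t)}$ and receives $p$ fresh independent samples from (1).

**Predict Stage.** For each sample $y$, compute

$$x^{(0)}=\mathcal T_{C/2}(A^\top y),\qquad x^{(r+1)}=\mathcal T_{\tau^{(r)}}\big(x^{(r)}-\eta_x^{(r)}A^\top(Ax^{(r)}-y)\big), \tag{2}$$

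and output $\hat x=x^{(R)}$.

**Learn Stage.** Form

$$\hat g=\frac1p\sum_{j=1}^p(A\hat x_{(j)}-y_{(j)})\,\mathrm{sign}(\hat x_{(j)})^\top, \tag{3}$$

and obtain $A^{(t+1)}$ by normalizing the columns of $A-\eta_A\hat g$.

## 3 Main Result

**Definition 1 (Closeness).** A matrix $A$ with unit columns is *$(\epsilon,\kappa)$-close* to $A^*$ if $\max_i\|A_i-A_i^*\|\le\epsilon$ and $\|A-A^*\|\le\kappa\|A^*\|$.

RLH allow a signed permutation of the columns in the first condition. The algorithm commutes with these, so we align the columns at the start. This may raise $\kappa$ from 2 to 4, but our proof is the same for any constant $\kappa\ge2$.

**Definition 2 (Incoherence).** $A^*$ is *$\mu$-incoherent* if its columns are unit vectors and $|\langle A_i^*,A_j^*\rangle|\le\mu/\sqrt n$ for $i\ne j$.

**Definition 3 (Distribution class $\mathcal D$).** The support $S$ of $x^*$ satisfies $|S|\le k$, $\Pr[i\in S]=\Theta(k/m)$, and $\Pr[i,j\in S]=O(k^2/m^2)$ for $i\neq j$. On $S$, $|x_i^*|\ge C$ for a constant $C\in(0,1]$. Given $S$, the entries are pairwise independent and the vector is sub-Gaussian: $\mathbf E[e^{\langle v,x^*\rangle}\mid S]\le e^{O(\|v\|^2)}$ for all $v$.

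We number the assumptions as RLH do.

- **A.1** $A^*$ is $\mu$-incoherent, $\|A^*\|=O(\sqrt{m/n})$, and $m=O(n)$.
- **A.2** The law of $x^*$ belongs to $\mathcal D$.
- **A.3** $k=O(\sqrt n/(\mu\log n))$ and $k=O^*(\sqrt n)$. The second bound is automatic if $\mu=\Omega(1)$.
- **A.4** $A^{(0)}$ is $(\epsilon_0,2)$-close to $A^*$, where $0<\epsilon_0=O^*(1/\log n)$.
- **A.5** $\eta_A=\Theta(m/k)$, and $d_i:=\eta_A\mathbf E|x_i^*|\le1$ for all $i$.

Since $d_i\ge\eta_AC\Pr[i\in S]=\Omega(1)$, we can fix a constant $\omega$ with $0<\omega\le\frac13\min_id_i$. Put

$$\epsilon_t=(1-\omega)^{t/2}\epsilon_0,\qquad \beta_t=\min\{1,\sqrt k\,\epsilon_t\}+k\mu/\sqrt n .$$

- **A.6** In round $t$, the thresholds $\tau^{(r)}\in(0,C/2]$, the step sizes $\eta_x^{(r)}>0$, and the total step length $\sigma=\sum_{r<R}\eta_x^{(r)}$ satisfy:
  - (a) $\eta_x^{(r)}=O^*(1)$ and $\beta_t\,\eta_x^{(r)}=O^*(\tau^{(r)}/\sqrt{\log n})$;
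  - (b) $\beta_t\min\{1,\sigma\}=O^*(1/\sqrt{\log n})$;
  - (c) $e^{-\sigma/2}\mu\sqrt{k/n}\le\epsilon_t$.

**Theorem 1 (Main Result).** *Fix a constant $a\ge2$. Assume A.1–A.6, $mk\log^2n=O^*(p)$, and $p,R\le n^a$. For every $T$, the following hold with probability at least $1-Tn^{-a}$. In each round $t<T$, every sample satisfies*

$$\mathrm{sign}(\hat x)=\mathrm{sign}(x^*),\qquad \|\hat x-x^*\|^2=O(k\epsilon_t^2\log n)=O\big(k(1-\omega)^t\epsilon_0\big).$$

*Furthermore,*

$$\|A_i^{(t)}-A_i^*\|^2\le(1-\omega)^t\epsilon_0^2\qquad\text{for all } i \text{ and all } t\le T.$$

For a concrete schedule, take $\tau^{(r)}=C/2$ and a small constant $c$. Use $\eta_x^{(r)}=c/((r+1)\log^{3/2}n)$ while $\epsilon_t\ge\mu\sqrt{k/n}$, and $\eta_x^{(r)}=c$ afterwards. In the first phase $\sigma\lesssim c/\sqrt{\log n}$, and in the second $\beta_t=O(1/\log n)$. So A.6 holds whenever $(2/c)\log(1/\epsilon_T)\le R\le n^a$.

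In particular, $R=\Theta(\log n)$ suffices for any inverse polynomial accuracy. The step sizes are then $\tilde\Omega(k/\sqrt n)$ and the thresholds are $\tilde\Omega(k^2/n)$, which are the scales in RLH's assumption A.6.

For uniformly random supports, and more generally under the condition below, no schedule is needed.

**Theorem 2 (Fixed parameters).** *Suppose that $\Pr[J\subseteq S]\le q^{|J|}$ for every index set $J$, where $q=O(k/m)$. Then Theorem 1 holds with A.6 replaced by any constant step size $\eta_x\in(0,1)$, any constant threshold $\tau\in(0,C/2]$, and $R\ge(2/\eta_x)\log(1/\epsilon_T)$. The constant in A.4 may depend on $\tau$.*

**Relation to the printed statement.** Theorem 1 gives RLH's conclusions for their sparsity range, initialization radius and support distributions. The differences are as follows.

1. *Initial error.* RLH print $\|A_i^{(0)}-A_i^*\|$ where we have $\epsilon_0$, which may be taken to be $\max_i\|A_i^{(0)}-A_i^*\|$. The printed version is false, because a column that starts out exact does not stay exact (Example 1, Appendix E).
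2. *IHT parameters.* RLH bound the step size by an unspecified function of $\epsilon_t,\mu,n,k$ (and of $r$, in their Lemma 2), and ask for $R=\Omega(\log n)$. Conditions (a) and (b) specify that bound, and (c) specifies their tolerance $\delta_R$. A lower bound on $\sigma$ is necessary (Example 2). An upper bound is also necessary if whole batches are to be decoded for every law in $\mathcal D$ (Example 3). Condition (b) imposes nothing after $O(\log k)$ rounds.
3. *Conventions from their proof.* Their definition of $\mathcal D$ does not say whether sub-Gaussianity is joint. Their Lemma 1 and Claims 2 and 8 treat the entries as centered and independent given $S$, which implies our condition. Likewise, their Lemma 7 uses $k=O^*(\sqrt n)$ and a bound on $\eta_A$ stronger than A.5, and the results they import assume polynomially many samples and rounds.
4. *Probability.* RLH state a small constant failure probability per round. Their appendix gives a formula in $\epsilon_t$. At the value $O^*(1/\log n)$ that they fix, it is an inverse polynomial plus $e^{-\Omega(k)}$. Ours is $n^{-a}$ per round, and we do not claim that it decreases with $t$.

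## 4 Future Work

If A.6(b) is dropped and the law is an arbitrary member of $\mathcal D$, some samples may be decoded wrongly. We do not know when the dictionary error still contracts in that case. Noisy samples and the reuse of a batch also lie outside our analysis.

## 5 Conclusions

With high probability, NOODL decodes by a linear map that depends on the sample only through its support. The IHT steps make the error of this map proportional to the dictionary error. Every perturbation in the update of a column is then a small multiple of that error, and geometric convergence follows.

## References

- A. Agarwal, A. Anandkumar, P. Jain and P. Netrapalli (2013). Learning sparsely used overcomplete dictionaries via alternating minimization. arXiv:1310.7991.
- S. Arora, R. Ge, T. Ma and A. Moitra (2015). Simple, efficient, and neural algorithms for sparse coding. *COLT*. arXiv:1503.00778.
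- T. Blumensath and M. E. Davies (2008). Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.* 14.
- A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka (2026). Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812.
- G. Liang, G. Zhang, S. Fattahi and R. Y. Zhang (2022). Simple alternating minimization provably solves complete dictionary learning. arXiv:2210.12816.
- B. A. Olshausen and D. J. Field (1997). Sparse coding with an overcomplete basis set: a strategy employed by V1? *Vision Research* 37.
- A. Panconesi and A. Srinivasan (1997). Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.* 26.
- S. Rambhatla, X. Li and J. Haupt (2019). NOODL: provable online dictionary learning and sparse coding. *ICLR*. arXiv:1902.11261.
- S. Rambhatla, X. Li and J. Haupt (2020). Provable online CP/PARAFAC decomposition of a structured tensor via dictionary learning. arXiv:2006.16442.
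- S. Ruetz and K. Schnass (2023). Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768.
- B. Tolooshams and D. Ba (2022). Stable and interpretable unrolled dictionary learning. *TMLR*. arXiv:2106.00058.
- J. A. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

## Appendix A: Summary of Notation

Fix a round $t$ and condition on all earlier batches.

| Symbol | Meaning |
|---|---|
| $A,\ A^+$ | $A^{(t)},\ A^{(t+1)}$ |
| $\epsilon,\ \beta,\ \eta_r,\ \tau_r$ | $\epsilon_t,\ \beta_t,\ \eta_x^{(r)},\ \tau^{(r)}$ |
| $\Delta$ | $A-A^*$ |
| $s$ | $\mathrm{sign}(x^*)$ |
| $D$ | $\mathrm{diag}(d_1,\dots,d_m)$ |

All five lemmas assume that $A$ is $(\epsilon,2)$-close to $A^*$. Since $\|A^*\|\ge1$, A.1 gives $m=\Theta(n)$ and $\|A^*\|,\|A\|,\|\Delta\|\lesssim1$. Also $\|\Delta_S\|\le\min\{\|\Delta\|,\sqrt k\,\epsilon\}$. Hence, for every support $S$ and all $r$ and $i$,

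$$\|\Delta_S\|+k\mu/\sqrt n\lesssim\beta,\qquad \eta_r\|A_S\|^2\le1,\qquad |1-d_i|\le1-\omega. \tag{4}$$

By Fact 1 of Appendix F, we can choose $L=\Theta(\sqrt{\log n})$ so that $\Pr[\,|\langle v,x^*\rangle|>L\|v\|\mid S\,]\le n^{-5a}$ for all $v$.

Let $\gamma>0$ be a sufficiently small constant. The hypotheses of Theorem 1 allow us to assume

$$\max\Big\{L\epsilon,\ \ \frac{Lk\mu}{\sqrt n},\ \ \frac k{\sqrt m},\ \ L\beta\min\{1,\sigma\},\ \ \frac{L\beta\eta_r}{\tau_r},\ \ L^2\sqrt{\frac{mk}p}\Big\}\le\gamma. \tag{5}$$

No implicit constant below depends on $\gamma$ or $t$. The lemmas use A.6 only through (4), (5), A.6(c) and $\tau_r\le C/2$.

## Appendix B: Proof of Theorem 1

### Overview

Step I replaces IHT by a linear map. Steps II and III show that $\eta_A\hat g$ equals $\Delta D$ plus small terms. Step IV deduces that the error contracts, and Step V iterates. The lemmas are proved in Appendix C.

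### Step I: The decoder is linear

For a support $S$, define $|S|\times|S|$ matrices $H_r$ and $n\times|S|$ matrices $W_r$ by

$$H_0=A_S^\top A_S^*-I,\qquad W_r=A_SH_r+\Delta_S,\qquad H_{r+1}=H_r-\eta_rA_S^\top W_r. \tag{6}$$

We pad them with zeros when they act on $\mathbb R^m$. If each threshold in (2) were replaced by restriction to $S$, the $r$-th iterate would be $x^*+H_rx^*$ and its residual would be $W_rx^*$. Also let $Q=(A^\top A^*-I)_S$, so that $A^\top y-x^*=Qx_S^*$. The rows of $Q$ indexed by $S$ form $H_0$.

**Lemma 1 (Norm bounds).** *Every row of $Q$ has norm $O(\epsilon+\mu\sqrt{k/n})$. For all $r\le R$,*

$$\|H_r-H_0\|\lesssim\beta\min\{1,\sigma\},\qquad\|W_r\|\lesssim\beta,\qquad\|H_R\|_F\lesssim\sqrt k\,\epsilon.$$

Define $h=H_Rx^*$ for every sample, whether or not IHT succeeds on it. Lemma 1 and Fact 1 give

$$\mathbf E[\|h\|^2\mid S]\lesssim k\epsilon^2. \tag{7}$$

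**Lemma 2 (The thresholds select the support).** *There is an event $\mathcal G$, determined by $x^*$ and of probability at least $1-n^{-3a}$, on which*

$$\hat x=x^*+h,\qquad\mathrm{sign}(\hat x)=s,\qquad\|h\|\lesssim L\sqrt k\,\epsilon,\qquad\|x^*\|_\infty\le L.$$

### Step II: The mean of the linearized gradient

On $\mathcal G$, the summand in (3) equals $Z:=(\Delta x^*+Ah)s^\top$. Put $V=\eta_A\mathbf E[hs^\top]$.

**Lemma 3 (Mean).** *We have $\eta_A\mathbf EZ=\Delta D+AV$. Moreover, $\|V\|\lesssim\gamma$, and $\sum_{l\ne i}V_{li}^2\lesssim\gamma^2\epsilon^2$ for every $i$.*

### Step III: The gradient concentrates

**Lemma 4 (Concentration).** *With probability $1-O(n^{-2a})$, all $p$ samples satisfy $\mathcal G$, and*

$$\eta_A\hat g=\Delta D+AV+N,\qquad\text{where}\quad\|N\|\lesssim\gamma\quad\text{and}\quad\max_i\|N_i\|\lesssim\gamma\epsilon.$$

### Step IV: The error contracts and closeness is kept

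**Lemma 5 (Contraction).** *On the event of Lemma 4, $A^+$ is $(\sqrt{1-\omega}\,\epsilon,\,2)$-close to $A^*$.*

### Step V: Combining the steps

*Proof of Theorem 1.* Suppose that $A^{(t)}$ is $(\epsilon_t,2)$-close to $A^*$, as it is for $t=0$. The event of Lemma 4 then has conditional probability at least $1-n^{-a}$. On this event, Lemma 2 gives every sample the correct signs and squared error $O(k\epsilon_t^2\log n)$. This is $O(k(1-\omega)^t\epsilon_0)$, because $\epsilon_0\log n\le1$. By Lemma 5, $A^{(t+1)}$ is $(\epsilon_{t+1},2)$-close to $A^*$. Induction and a union bound over $t<T$ finish the proof. ∎

## Appendix C: Proof of Lemmas

*Proof of Lemma 1.* Write $Q=(A^{*\top}A^*-I)_S+\Delta^\top A_S^*$. The first matrix has entries of magnitude at most $\mu/\sqrt n$. The second has rows of norm at most $\epsilon\|A^*\|$. This proves the row bound. Restricting to the rows in $S$ and using (4), we get

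$$\|H_0\|_F\lesssim\sqrt k\,(\epsilon+\mu\sqrt{k/n}),\qquad \|H_0\|\le k\mu/\sqrt n+\|\Delta_S\|\|A^*\|\lesssim\beta .$$

Hence $\|W_0\|\lesssim\beta$. The matrix $G=A_S^\top A_S$ satisfies $\|G-I\|=\|H_0+A_S^\top\Delta_S\|\lesssim\beta$.

Consider any recursion $U_{r+1}=(I-\eta_rG)U_r-\eta_rF$, and put $\sigma_r=\sum_{j<r}\eta_j$. We claim that, in both the spectral and the Frobenius norm,

$$\|U_r\|\le2e^{-\sigma_r/2}\|U_0\|+2\min\{1,\sigma\}\|F\|. \tag{8}$$

By (4), $0\preceq I-\eta_rG\preceq I$. If $\sigma\le1$, this gives $\|U_r\|\le\|U_0\|+\sigma\|F\|$, which implies (8). If $\sigma>1$, then $\beta\le\gamma$ by (5), so $G\succeq I/2$. In that case

$$\|U_{r+1}\|-2\|F\|\le(1-\eta_r/2)\big(\|U_r\|-2\|F\|\big),$$

and iterating gives (8).

Apply (8) in the spectral norm to $U_r=H_r-H_0$, with $F=A_S^\top W_0$. This gives $\|H_r-H_0\|\lesssim\beta\min\{1,\sigma\}$, and therefore $\|W_r\|=\|W_0+A_S(H_r-H_0)\|\lesssim\beta$.

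Now apply (8) in the Frobenius norm to $U_r=H_r$, with $F=A_S^\top\Delta_S$. By A.6(c),

$$\|H_R\|_F\lesssim e^{-\sigma/2}\sqrt k\,(\epsilon+\mu\sqrt{k/n})+\sqrt k\,\epsilon\lesssim\sqrt k\,\epsilon.\qquad∎$$

*Proof of Lemma 2.* Let $\mathcal G$ be the event that $|\langle v,x_S^*\rangle|\le L\|v\|$ for every row $v$ of the matrices $I$, $Q$, $H_r$ and $A^\top W_r$, for $0\le r\le R$. These $O(n^{a+1})$ vectors depend only on $S$, so $\Pr[\mathcal G^c]\le n^{-3a}$.

On $\mathcal G$ we have $\|x^*\|_\infty\le L$ and $\|h\|\le L\|H_R\|_F\lesssim L\sqrt k\,\epsilon$. By Lemma 1 and (5), the rows of $Q$ and of $H_r=H_0+(H_r-H_0)$ have norm $O(\gamma/L)$. The rows of $\eta_rA^\top W_r$ have norm $O(\gamma\tau_r/L)$. Since $\gamma$ is small, on $\mathcal G$ we get

$$\|A^\top y-x^*\|_\infty<C/2,\qquad\|H_rx^*\|_\infty<C/2,\qquad\|\eta_rA^\top W_rx^*\|_\infty<\tau_r .$$

The first inequality shows that the initial threshold keeps exactly $S$, so $x^{(0)}=x^*+H_0x^*$.

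Suppose that $x^{(r)}=x^*+H_rx^*$, so that $Ax^{(r)}-y=W_rx^*$. On $S$, the next vector to be thresholded equals $x^*+H_{r+1}x^*$, whose entries exceed $C/2\ge\tau_r$ in magnitude. Off $S$, it equals $-\eta_rA^\top W_rx^*$, whose entries are below $\tau_r$ in magnitude. Thus $x^{(r+1)}=x^*+H_{r+1}x^*$.

By induction $\hat x=x^*+h$. Its signs are correct because $h$ is supported on $S$ and $\|h\|_\infty<C/2$. ∎

*Proof of Lemma 3.* Given $S$, the entries of $x^*$ are centered and pairwise independent. So $\Lambda:=\mathbf E[x^*s^\top\mid S]$ is diagonal, with $\Lambda_{ii}=\mathbf E[|x_i^*|\mid S]\lesssim1$. Hence $\eta_A\mathbf E[x^*s^\top]=D$, which gives the identity. We also get $V=\eta_A\mathbf E[H_R\Lambda]$.

The product $h_ls_i$ vanishes unless $i,l\in S$. By Cauchy–Schwarz, (7) and (5),

$$\sum_{l\ne i}V_{li}^2\le\eta_A^2\sum_{l\ne i}\Pr[i,l\in S]\;\mathbf E[h_l^2\mathbf 1_{i\in S}]\lesssim\mathbf E[\|h\|^2\mathbf 1_{i\in S}]\lesssim\frac km\,k\epsilon^2\le\gamma^2\epsilon^2 .$$

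To bound $\|V\|$, write $H_R\Lambda=H_0\Lambda+M$. The matrix $M=(H_R-H_0)\Lambda$ is supported on $S\times S$, and $\|M\|\lesssim\gamma$ by Lemma 1 and (5). For unit vectors $u$ and $v$,

$$|u^\top(\mathbf EM)v|\lesssim\gamma\sqrt{\mathbf E\|u_S\|^2\;\mathbf E\|v_S\|^2}\lesssim\gamma k/m .$$

The $(l,i)$ entry of $\mathbf E[H_0\Lambda]$ is $(A^\top A^*-I)_{li}\,\mathbf E[\Lambda_{ii}\mathbf 1_{i,l\in S}]$. So its diagonal entries are $O(\epsilon k/m)$, and its off-diagonal part has Frobenius norm at most

$$O(k^2/m^2)\,\|A^\top A^*\|_F\lesssim(k^2/m^2)\sqrt m\le\gamma k/m .$$

Adding these three bounds and multiplying by $\eta_A$ gives $\|V\|\lesssim\gamma$. ∎

*Proof of Lemma 4.* Let $Y$ be any one of the $m+2$ random matrices

$$x^*s^\top,\qquad hs^\top,\qquad \epsilon^{-1}Z_i=\epsilon^{-1}(\Delta x^*+Ah)s_i\quad(1\le i\le m).$$

Since $\|\Delta x^*\|\le\epsilon\|x^*\|_1$, Lemma 2 gives $\|Y\|\le b$ on $\mathcal G$, for some $b=O(kL)$. Fact 1 and (7) give $\mathbf E\|Y\|^2\lesssim k^2$. Each fixed row or column of $Y$ is nonzero with probability $O(k/m)$.

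Put $Y'=Y\mathbf 1_{\mathcal G}$. Then $Y'Y'^\top\preceq b^2P$, where $P$ is the diagonal $0/1$ matrix marking the nonzero rows of $Y$. Hence $\|\mathbf EY'Y'^\top\|\lesssim b^2k/m$, and likewise $\|\mathbf EY'^\top Y'\|\lesssim b^2k/m$. By Cauchy–Schwarz, $\|\mathbf EY'-\mathbf EY\|\lesssim kn^{-3a/2}\le k/p$.

Fact 2 and (5) now give, with probability at least $1-n^{-3a}$,

$$\Big\|\frac1p\sum_jY'_{(j)}-\mathbf EY\Big\|\lesssim b\sqrt{\frac{k\log n}{mp}}+\frac{b\log n}p+\frac kp\lesssim\frac km\Big(L^2\sqrt{\frac{mk}p}+\frac{L^3m}p\Big)\lesssim\frac{\gamma k}m .$$

By a union bound, with probability $1-O(n^{-2a})$ this holds for all $m+2$ choices of $Y$, and every sample satisfies $\mathcal G$. Then $Y'_{(j)}=Y_{(j)}$ for all $j$, and $N=\eta_A\big(\frac1p\sum_jZ_{(j)}-\mathbf EZ\big)$. The first two choices of $Y$ give $\|N\|\lesssim\gamma$, because $\|\Delta\|,\|A\|\lesssim1$. The others give $\|N_i\|\lesssim\gamma\epsilon$. ∎

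*Proof of Lemma 5.* Before normalization, the new dictionary is

$$B=A-\eta_A\hat g=A^*+\Delta(I-D)-AV-N. \tag{9}$$

Its $i$-th column is

$$B_i=(1-V_{ii})A_i^*+(1-d_i-V_{ii})\Delta_i-\sum_{l\ne i}V_{li}A_l-N_i .$$

By Lemmas 3 and 4, the last two terms have norm $O(\gamma\epsilon)$, and $|V_{ii}|\lesssim\gamma$. So the vector $u=B_i/(1-V_{ii})$ satisfies

$$\|u-A_i^*\|\le(1-\omega+O(\gamma))\,\epsilon\le\epsilon .$$

Since $A_i^+=u/\|u\|$, expanding the squares gives

$$\|u-A_i^*\|^2=(\|u\|-1)^2+\|u\|\,\|A_i^+-A_i^*\|^2 .$$

As $\|u\|\ge1-\epsilon\ge1-\gamma$, it follows for small $\gamma$ that

$$\|A_i^+-A_i^*\|\le(1-\omega+O(\gamma))\,\epsilon\le\sqrt{1-\omega}\;\epsilon.$$

For the spectral norm, (9) gives $\|B-A^*\|\le2(1-\omega)\|A^*\|+O(\gamma)$. Each column of $B$ has norm $1+O(\gamma)$, so $\|A^+-B\|\lesssim\gamma\|B\|\lesssim\gamma$. Because $\|A^*\|\ge1$ and $\gamma$ is small compared with $\omega$, we conclude that $\|A^+-A^*\|\le2\|A^*\|$. ∎

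## Appendix D: Proof of Theorem 2

We show that the lemmas apply with a smaller $\beta$. Fix $i$ and put $w_j=|\langle\Delta_i,\Delta_j\rangle|/\epsilon^2\in[0,1]$. Then

$$q\sum_jw_j\le q\sqrt m\,\|\Delta^\top\Delta_i\|/\epsilon^2\lesssim1/\epsilon.$$

As in Panconesi and Srinivasan (1997), the product bound controls the exponential moment:

$$\mathbf E\exp\Big(\sum_{j\in S}w_j\Big)=\sum_J\Pr[J\subseteq S]\prod_{j\in J}(e^{w_j}-1)\le\prod_j(1+2qw_j)\le e^{O(1/\epsilon)} .$$

By Markov's inequality, with probability at least $1-n^{-3a}$ we have $\sum_{j\in S}w_j\lesssim1/\epsilon+\log n\lesssim1/\epsilon$ for all $i$ at once. On this event $\Delta_S^\top\Delta_S$ has absolute row sums $O(\epsilon)$. Hence $\|\Delta_S\|\lesssim\sqrt\epsilon$, and incoherence gives $\|A_S\|\le1+o(1)$.

Condition all $p$ supports on this event, at a cost of $n^{-2a}$ in probability. The samples remain independent, and the law of $x^*$ given $S$ is unchanged. The conditioned law is still in $\mathcal D$, and each $d_i$ changes by $o(1)$.

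Therefore (4) holds with $\beta=\sqrt\epsilon+k\mu/\sqrt n$. By A.3 and A.4 we may assume $L\beta\le\gamma\tau$, so (5) holds too. The choice of $R$ gives A.6(c). Lemmas 1–5 apply, and Step V is unchanged. ∎

## Appendix E: Why the Repairs Are Needed

These examples are not used in the proofs. Examples 1 and 3 share the following instance.

Let $A^*=I_n$, $k=\lfloor n^{1/3}\rfloor$ and $nk^2\le p\le n^2$. Let $S=\{1,\dots,k\}$ with probability $k^2/n^2$, and otherwise let $S$ be a uniform $k$-subset. The nonzero entries are i.i.d., symmetric and bounded, with a density, variance one, and magnitude at least $C=1/2$. Set

$$A_j^{(0)}=\frac{e_j+k^{-1/2}e_1}{\sqrt{1+1/k}}\quad(2\le j\le k),\qquad A_j^{(0)}=e_j\quad\text{otherwise}.$$

Then A.1–A.4 hold with $\mu=1$ and $\epsilon_0=k^{-1/2}$. Since $pk^2/n^2\to\infty$, any event of probability $\Omega(k^2/n^2)$ occurs in the first batch with probability tending to one.

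**Example 1 (An exact column moves).** Use parameters satisfying A.6. A sample has $n\in S$ and $S\cap\{1,\dots,k\}=\{2\}$ with probability $\Theta(k^2/n^2)$. For such a sample $A_S$ has orthonormal columns, so $H_R=H_0$ and

$$Z_n=x_2^*s_n\big(\langle A_2,e_2\rangle A_2-e_2\big).$$

This vector is nonzero and orthogonal to $e_n$. Since $x_2^*$ has a density, the other samples almost surely do not cancel it. So $A_n^{(1)}\ne A_n^*$ with probability tending to one, although $A_n^{(0)}=A_n^*$.

**Example 2 (Finitely many IHT steps leave an error).** Take any $A^*$ satisfying A.1, and let $A^{(0)}=A^*$. The printed bound then asserts $\hat x=x^*$. The identity $\hat x=x^*+h$ in Lemma 2 does not use A.6(c). With $G=A_S^{*\top}A_S^*$, it gives

$$\hat x_S-x_S^*=\prod_{r<R}(I-\eta_rG)\,(G-I)\,x_S^* .$$

For small step sizes the product is invertible, so the error is nonzero unless $Gx_S^*=x_S^*$.

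**Example 3 (Too many IHT steps break a sign).** In the instance above, fix any $\eta_x\in(0,1/4)$ and any $\tau>0$. When $S=\{1,\dots,k\}$, the unique solution of $A_Sz=y$ has

$$z_1=x_1^*-k^{-1/2}\sum_{j=2}^kx_j^* .$$

By the central limit theorem, $z_1x_1^*<0$ with conditional probability bounded away from zero.

The support of the IHT iterates eventually stops changing, by the argument of Blumensath and Davies (2008). Indeed, $\|A\|\le2$, so each step lowers $\|Ax-y\|^2+(\tau^2/\eta_x)\|x\|_0$ by at least $(1/\eta_x-4)\|x^{(r+1)}-x^{(r)}\|^2$. A change of support moves the iterate by at least $\min\{\tau,C/2\}$, so only finitely many changes occur.

Either the final support is wrong, or the iterates converge to $z$. Hence, for all sufficiently large $R$, a sample gets the wrong signed support with probability $\Omega(k^2/n^2)$. The first batch contains such a sample with probability tending to one. For comparison, the failure probability in RLH's appendix evaluates to $e^{-\Omega(\sqrt k)}$ on this instance.

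## Appendix F: Standard Results

**Fact 1 (Sub-Gaussian vectors).** *Suppose $\mathbf Ee^{\langle v,z\rangle}\le e^{K\|v\|^2}$ for all $v$. Then $\mathbf Ez=0$, and for every matrix $M$, vector $v$ and $u>0$,*

$$\mathbf E\|Mz\|^2\le2K\|M\|_F^2,\qquad\Pr[\,|\langle v,z\rangle|>u\|v\|\,]\le2e^{-u^2/(4K)} .$$

The moment statements follow by expanding the hypothesis at $v=0$. The tail bound follows from Markov's inequality.

**Fact 2 (Matrix Bernstein; Tropp, 2015, Corollary 6.2.1).** *Let $Y_{(1)},\dots,Y_{(p)}$ be independent copies of an $n_1\times n_2$ random matrix $Y$. Suppose that $\|Y\|\le b$ almost surely and $\max\{\|\mathbf EYY^\top\|,\|\mathbf EY^\top Y\|\}\le\nu$. Then for all $u\ge0$,*

$$\Pr\Big[\Big\|\frac1p\sum_jY_{(j)}-\mathbf EY\Big\|\ge u\Big]\le(n_1+n_2)\exp\Big(-\frac{pu^2/2}{\nu+2bu/3}\Big).$$
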